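\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Restart lower bounds for Nesterov-accelerated high-index saddle dynamics on curved critical manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit Euler scheme of high-index saddle dynamics (HiSD) converges linearly to a Morse--Bott manifold of saddle points, and in experiments Nesterov's momentum $t/(t+3)$ with restarts is much faster. We study how many restarts linear convergence requires. The analysis is local, with exact unstable eigenvectors and a step size below $1/L$, where $L$ is the norm of the Hessian. Without restarts, $t^6$ times the gradient has a limit determined by the curvature of the manifold, and we give conditions under which this limit is nonzero. At most $\log_4N+1$ restarts in the first $N$ steps restore linear convergence. Our main result is that $(1-o(1))\log_4N$ restarts are generically necessary, even if they are placed with hindsight. Here ``generically'' means that we take any analytic Morse--Bott energy, apply almost any member of an explicit one-parameter family of quadratic changes of variables, and start from almost any nearby point. For a class of separable energies that includes diagonal linear networks, and for all but countably many step sizes, the best worst-case distance to the manifold after $N$ steps in $n$ epochs has exact order $N^{-2(4^n-1)}$ for each fixed $n$. The restart lower bounds cover the smallest and largest admissible HiSD indices, and also the intermediate ones when the extra directions come from projecting a fixed subspace.
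\end{abstract}

\section{Introduction}
Saddle points organize the transitions of an energy landscape. High-index saddle dynamics (HiSD) \cite{YZZ} extends the gentlest ascent dynamics \cite{EZ} and computes them by reflecting the gradient along the $k$ lowest eigenvectors of the Hessian. Near a nondegenerate saddle point its Euler scheme converges linearly \cite{LZCZ}, and momentum variants have been analyzed in \cite{LZZ,DS,SZZZ}.

Symmetry and over-parameterization produce saddle points that fill out a manifold. Luo, Yin, Zhang and Zhang \cite{source} considered a Morse--Bott manifold $\M$ of index $s$ and dimension $m$. For every $k$ between $s$ and $s+m$ they proved that the Euler scheme approaches $\M$ linearly and that, under further assumptions, the gradient lines up with the eigenvector of the nonzero eigenvalue of least modulus. A symmetry-reduced dynamics for critical orbits was later studied in \cite{LYZ}. The fastest method in the experiments of \cite{source} is the variant of HiSD from \cite{LiuZZ}, which uses Nesterov's momentum \cite{Nes} with $\gamma_t=t/(t+3)$. The theorems of \cite{source} do not cover it, and it is tested on an affine manifold with a restart every 500 steps. We ask whether the linear rate extends to this method, and how much of it is due to the restarts.

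For minimization, the closest results are the following. On strongly convex functions, Nesterov's method converges linearly with no restart at all \cite{LSY,BCL}, although its limiting differential equation does not \cite{SBC}. For non-isolated minimizers, linear rates are known when the momentum stays away from one or is tuned to the problem \cite{WCP,KW,FY}, and polynomial upper bounds are known for convex problems when it tends to one \cite{ADLR}. Periodic, adaptive and geometrically spaced restarts are studied in \cite{OC,FQ,RA}, where the results are sufficient conditions for fast convergence. We are not aware of an earlier lower bound on the number of restarts that linear convergence requires near a critical manifold.

In this paper we prove such a bound, with a sharp leading constant. All results are local, and they assume exact unstable eigenvectors and a step size $\beta<1/L$. Let $r_t$ be the distance to $\M$ after $t$ steps, and call the steps between two restarts an epoch.
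\begin{itemize}
\item Without restarts, $t^6\nabla E(\theta^{(t)})$ converges to a vector given by the second fundamental form of $\M$. Under explicit conditions on the curvature, the third derivative and the initial point, this vector is nonzero. Then $r_t$ has exact order $t^{-6}$, which is asymptotically slower than the Euler scheme (Theorems \ref{thm:law} and \ref{thm:drift}).
\item A fixed number $n$ of equal epochs gives $r_N=O(N^{-2(4^n-1)})$. Convergence is linear if no epoch is more than four times as long as the preceding one (Theorem \ref{thm:upper}).
\item For a class of separable energies and all but countably many step sizes, no schedule improves the exponents $2(4^n-1)=6,30,126,\dots$ (Theorem \ref{thm:exact}).
\item Any analytic energy belongs to an explicit one-parameter family with the following property. For almost every member and almost every nearby initial point, every restart rule that converges linearly uses at least $\log_4N-O(\log\log N)$ restarts in its first $N$ steps. Geometrically growing epochs then give linear convergence if and only if their ratio is at most $4$ (Theorem \ref{thm:generic}).
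\end{itemize}
For $s<k<s+m$, the last two results assume that the extra directions are obtained by projecting a fixed subspace (Definition \ref{def:adm}). The case $k=s=0$ is Nesterov's gradient method near a manifold of minimizers.

Section \ref{sec:pre} fixes the setting and the algorithm. Section \ref{sec:ana} contains the theorems, Section \ref{sec:ex} gives two explicit examples, and Section \ref{sec:con} discusses the scope of the results. The lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}
\subsection{Critical manifolds}
A submanifold $\M\subset\R^d$ of critical points of $E$ is \emph{nondegenerate}, or Morse--Bott, if $T_\theta\M=\operatorname{Ker}\nabla^2E(\theta)$ for all $\theta\in\M$. Its index is the number of negative eigenvalues of the Hessian. We work near one point $\theta^*\in\M$, and we write $\mu$ and $L$ for the least and the greatest modulus of a nonzero eigenvalue of $H=\nabla^2E(\theta^*)$. The following is assumed throughout.

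\begin{assumption}\label{ass}
The energy $E$ is $C^\infty$ near $\theta^*$, and $\M$ is a nondegenerate critical manifold of index $s\geqslant0$ and dimension $1\leqslant m<d$. The HiSD index and the step size satisfy $s\leqslant k\leqslant s+m$ and $0<\beta<1/L$.
\end{assumption}

For $\theta$ near $\theta^*$, let $\hat\theta$ be the nearest point of $\M$. The Euclidean norms $|\nabla E(\theta)|$ and $|\theta-\hat\theta|$ are comparable. Let $U(\theta)$ be the span of the eigenvectors of $\nabla^2E(\theta)$ that belong to the $m$ eigenvalues near zero. We denote by $\cP_V$ the orthogonal projection onto $V$, and by $\II_\theta$ the normal-vector-valued second fundamental form of $\M$. For a symmetric matrix $A$, the matrices $|A|$ and $\sign A$ are defined spectrally, with $\sign0=0$.

\subsection{Nesterov-accelerated HiSD and restarts}
We allow the same directions as the discrete convergence theorem of \cite{source}.

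\begin{definition}[admissible reflections]\label{def:adm}
A reflection $R=I-2\sum_{p=1}^kv_pv_p^\top$ is \emph{admissible at $\theta$} if the $v_p$ are orthonormal, $v_1,\dots,v_s$ are eigenvectors for the $s$ lowest eigenvalues of $\nabla^2E(\theta)$, and $v_{s+1},\dots,v_k\in U(\theta)$. The \emph{projection rule} fixes a subspace $W\subset T_{\theta^*}\M$ of dimension $k-s$ and always takes $\operatorname{span}\{v_{s+1},\dots,v_k\}=\cP_{U(\theta)}W$.
\end{definition}

The $k$ lowest eigenvectors always give an admissible reflection. For $k=s$ and $k=s+m$ there is only one admissible reflection, so the projection rule is then no restriction.

Starting from $\theta^{(-1)}=\theta^{(0)}$, the accelerated method is
\begin{equation}\label{eq:alg}
\xi^{(t)}=\theta^{(t)}+\gamma_t\big(\theta^{(t)}-\theta^{(t-1)}\big),\qquad
\theta^{(t+1)}=\xi^{(t)}-\beta R^{(t)}\nabla E(\xi^{(t)}),\qquad
\gamma_t=\frac{t}{t+3},
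\end{equation}
where $R^{(t)}$ is admissible at $\theta^{(t)}$. A \emph{restart} begins \eqref{eq:alg} anew from the current iterate. A \emph{schedule} is a finite or infinite sequence of positive integers $T_1,T_2,\dots$, the lengths of the epochs. We put $t_0=0$ and $t_n=T_1+\dots+T_n$. The schedule $T_j\equiv1$ is the Euler scheme. Iterates are numbered consecutively across epochs, and $r_t=|\theta^{(t)}-\hat\theta^{(t)}|$. A run \emph{converges linearly} if $r_t\leqslant Ce^{-ct}$ for some $C,c>0$.

\section{Analysis of accelerated HiSD on a critical manifold}\label{sec:ana}
We first describe the mechanism informally. An epoch that starts at distance $r$ from $\M$ begins with damped oscillations in the normal directions. If the Hessian varies along $\M$, these exert a tangential force of order $r^2$, an effect familiar from strongly constrained mechanical systems \cite{RU}. Only the momentum factor damps the resulting velocity, which therefore decays like $r^2t^{-3}$, as in the friction model of \cite{SBC}. On a curved manifold each extrapolation misses $\M$ by about the square of this velocity. A long epoch of length $T$ thus sends $r$ to about $T^{-6}r^4$, and this fourth power is the source of the number $4$ in our results. The difficulty in the lower bounds is that a well-timed restart may catch an oscillation just as it crosses $\M$.

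\subsection{Notations and estimates for one epoch}
Normalize $\theta^*=0$ and $E(0)=0$, and put $\cT=T_0\M$, $\cN=\cT^\perp$ and $S=\sign H$. Parametrize $\M$ as a graph $\psi(x)\in x+\cN$ over small $x\in\cT$. Let $J(x):\cN\to N_{\psi(x)}\M$ be the isometry obtained by projecting an orthonormal basis of $\cN$ to the normal space and applying the Gram--Schmidt process. Then
\[
\Theta(x,y)=\psi(x)+J(x)y
\]
is a local diffeomorphism with $D\Theta(0)=I$. If $\theta=\Theta(x,y)$, then $\hat\theta=\psi(x)$ and $|\theta-\hat\theta|=|y|$. For $u\in\cT$, $y,\eta\in\cN$ and a linear operator $Q$ on $\cT$, define
\begin{gather*}
B(x)=I-\beta J(x)^\top|\nabla^2E(\psi(x))|J(x),\qquad
h_x(u,u)=J(x)^\top D^2\psi(x)[u,u],\\
\Lambda[y,\eta]=\cP_{\cT}D^2(\nabla E)(0)[y,\eta],\qquad
F_Q(y,\eta)=\Lambda[y,S\eta]+Q\big(\tfrac12\Lambda[\eta,\eta]-\Lambda[y,\eta]\big).
\end{gather*}
The eigenvalues of $B(0)$ lie in $(0,1-\beta\mu]$. If $\nu$ is a unit eigenvector for a simple nonzero eigenvalue of $H$, then $\Lambda[\nu,\nu]$ is the gradient of that eigenvalue along $\M$.

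Fix $\rho\in(\sqrt{1-\beta\mu},1)$. Unless stated otherwise, constants may depend on $E$, $\beta$ and $\rho$, but not on time, the initial point or the schedule.

\begin{lemma}[one step]\label{lem:step}
Let $\theta=\Theta(x,y)$ and $\theta^-=\Theta(x-u,y^-)$ be near $0$, let $\gamma\in[0,1]$, and let $R$ be admissible at $\theta$. Put $\xi=\theta+\gamma(\theta-\theta^-)$ and write $\xi-\beta R\nabla E(\xi)=\Theta(x+u^+,y^+)$. With $Y=|y|+|y^-|$ and $\eta=y+\gamma(y-y^-)$, we have, uniformly in $\gamma$ and $R$,
\begin{align}
y^+&=B(x)\big(\eta-\tfrac{\gamma(1+\gamma)}2h_x(u,u)\big)+O\big(Y^2+|u|Y+|u|^3\big),\label{eq:y}\\
u^+&=\gamma u-\beta F_Q(y,\eta)+O\big(|u|^2+|u|Y+(|x|+Y)Y^2\big),\label{eq:u}
\end{align}
where $Q$ depends on $R$ and $\theta$, and $\|Q\|\leqslant1$. Under the projection rule one can take $Q=I-2\cP_W$. If $\M$ is affine, then $y^+=B(x)\eta+O(Y^2+|u|Y)$.
\end{lemma}

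For a run of \eqref{eq:alg} without restarts, write $\theta^{(t)}=\Theta(x_t,y_t)$ and $u_t=x_t-x_{t-1}$. The weights $\omega_t=\binom{t+3}{3}\sim t^3/6$ satisfy $\omega_t\gamma_t=\omega_{t-1}$, with $\omega_{-1}=0$. The linearized normal motion is
\[
\bar y_t=\varphi_t(B(0))y_0,\qquad \bar\eta_t=\bar y_t+\gamma_t(\bar y_t-\bar y_{t-1}),
\]
where the polynomials $\varphi_t(q)$ are defined by
\[
\varphi_{-1}=\varphi_0=1,\qquad \varphi_{t+1}=q\big(\varphi_t+\gamma_t(\varphi_t-\varphi_{t-1})\big).
\]
Since $\varphi_t(1)=1$, the set $Z$ of all roots of all these polynomials is countable.

\begin{lemma}[one epoch]\label{lem:epoch}
There is $\delta>0$ such that the following holds whenever $|x_0|,|y_0|\leqslant\delta$, uniformly over admissible reflections. Put $r=|y_0|$ and $\sigma=|x_0|+r$.
\begin{enumerate}
\item[(a)] For all $t\geqslant1$,
\[
|u_t|\leqslant Cr^2\omega_t^{-1},\qquad |x_t-x_0|\leqslant Cr^2,\qquad
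|y_t|\leqslant\min\big\{\rho r,\ C(r\rho^t+r^4\omega_t^{-2})\big\}.
\]
\item[(b)] We have $|\bar y_t|\leqslant\rho^tr$ and $y_t=\bar y_t+O(\sigma r\omega_t^{-2})$. The limits $x_\infty=\lim x_t$ and $w=\lim\omega_tu_t$ exist, and
\[
w=-\beta\sum_{t\geqslant0}\omega_tF_{Q_t}(\bar y_t,\bar\eta_t)+O(\sigma r^2),
\]
where $Q_t$ is the operator of Lemma \ref{lem:step} at step $t$.
\item[(c)] With $y_\star=-(I-B(x_\infty))^{-1}B(x_\infty)h_{x_\infty}(w,w)$,
\[
\omega_t^2y_t=y_\star+O\big(r\omega_t^2\rho^t+r^4/(t+1)\big).
\]
\item[(d)] If $\M$ is affine, then $|y_t|\leqslant\rho^tr$.
\end{enumerate}
\end{lemma}

For the lower bounds we need these estimates for complex data, and with a parameter. A single analytic energy counts as a constant family.

\begin{lemma}[complex extension]\label{lem:complex}
Let $\mathcal I$ be a compact interval of positive length, and let $E_\varepsilon(\theta)$ be real analytic in $(\varepsilon,\theta)$ near $\mathcal I\times\{0\}$. Suppose that each $E_\varepsilon$ satisfies Assumption \ref{ass} with the same Hessian $H$ at $0$, and use the projection rule with the same $W$. Then, for some $\delta>0$, all $x_t$ and $y_t$ extend holomorphically to a common complex domain on which $\varepsilon$ ranges over a neighborhood of $\mathcal I$ and $|x_0|,|y_0|\leqslant\delta$. Parts (a)--(c) of Lemma \ref{lem:epoch} hold uniformly on this domain.
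\end{lemma}

\subsection{Exact rate and gradient alignment without restarts}
\begin{theorem}[alignment with the curvature]\label{thm:law}
Run \eqref{eq:alg} without restarts from a point sufficiently close to $\theta^*$, with any admissible reflections. Then $\theta^{(t)}$ converges to some $\theta^\infty\in\M$, and there is $\w\in T_{\theta^\infty}\M$ such that
\begin{align}
t^3\big(\theta^{(t)}-\theta^{(t-1)}\big)&\to\w,\qquad t^2\big(\theta^\infty-\theta^{(t)}\big)\to\w/2,\label{eq:tang}\\
t^6\,\nabla E(\theta^{(t)})&\to-\big(\beta^{-1}\sign H_\infty-H_\infty\big)\,\II_{\theta^\infty}(\w,\w),\label{eq:align}
\end{align}
where $H_\infty=\nabla^2E(\theta^\infty)$. If $\II_{\theta^\infty}(\w,\w)\neq0$, then $t^6r_t$ and $t^6|\nabla E(\theta^{(t)})|$ have positive limits. If $\M$ is affine, then $r_t\leqslant\rho^tr_0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:epoch}(a), $\theta^{(t)}=\psi(x_t)+O(t^{-6})$. Part (b) then gives the first limit in \eqref{eq:tang}, with $\w=6D\psi(x_\infty)w$, and summation gives the second. Since $J(x)h_x(u,u)=\II_{\psi(x)}(D\psi(x)u,D\psi(x)u)$, part (c) gives
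\[
t^6\big(\theta^{(t)}-\hat\theta^{(t)}\big)\to36J(x_\infty)y_\star=-\big((\beta|H_\infty|)^{-1}-I\big)\II_{\theta^\infty}(\w,\w),
\]
where the inverse is taken on the normal space. The operator on the right is invertible there, because $\beta L<1$ and $\theta^\infty$ is close to $\theta^*$. Now \eqref{eq:align} follows from $\nabla E(\theta)=\nabla^2E(\hat\theta)(\theta-\hat\theta)+O(|\theta-\hat\theta|^2)$. The affine case is part (d).
\end{proof}

The method starts at rest, so it remains to show that the drift $\w$ does not vanish. For $s<k<s+m$, the operators $Q_t$ may change arbitrarily from step to step. The next theorem shows that they cannot cancel the drift.

\begin{theorem}[nonzero drift]\label{thm:drift}
Suppose that a unit eigenvector $\nu\in\cN$ of $|H|$ satisfies
\begin{equation}\label{eq:nu}
\Lambda[\nu,S\nu]\neq0,\qquad |\Lambda[\nu,\nu]|\leqslant|\Lambda[\nu,S\nu]|.
\end{equation}
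(For an eigenvector of $H$, this just says that $\Lambda[\nu,\nu]\neq0$.)
\begin{enumerate}
\item[(a)] There is $c>0$ such that $|\w|\geqslant cr_0^2$ for all admissible reflections, provided that $|\theta^{(0)}|\leqslant c$ and $|y_0-r_0\nu|\leqslant cr_0$.
\item[(b)] If $E$ is analytic and the projection rule is used, then $\w\neq0$ for almost every $\theta^{(0)}$ near $\theta^*$.
\end{enumerate}
If moreover $\II_{\theta^*}(u,u)\neq0$ for all $u\in\cT\setminus\{0\}$, then every run that starts near $\theta^*$ and has $\w\ne0$ satisfies $\lim t^6r_t\in(0,\infty)$.
\end{theorem}

\begin{proof}
Let $B(0)\nu=q\nu$ and $\ell=\Lambda[\nu,S\nu]$. Write $\varphi_t=\varphi_t(q)$, $\Delta_t=\varphi_t-\varphi_{t-1}$ and $d_t=\gamma_t\Delta_t$. For any $Q_t$ of norm at most one,
\[
F_t:=F_{Q_t}\big(\varphi_t\nu,(\varphi_t+d_t)\nu\big)=\varphi_t(\varphi_t+d_t)\,\ell+\tfrac12(d_t^2-\varphi_t^2)\,Q_t\Lambda[\nu,\nu].
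\]
Hence \eqref{eq:nu} gives $\ell^\top F_t\geqslant\frac12|\ell|^2(\varphi_t^2+2\varphi_td_t-d_t^2)$. From $\omega_t\gamma_t=\omega_{t-1}$ and $2\varphi_t\Delta_t=\varphi_t^2-\varphi_{t-1}^2+\Delta_t^2$ we obtain
\[
\omega_t(\varphi_t^2+2\varphi_td_t-d_t^2)=\omega_t\varphi_t^2-\omega_{t-1}\varphi_{t-1}^2+\omega_{t-1}\big(\varphi_t^2+(1-\gamma_t)\Delta_t^2\big).
\]
The first two terms telescope, and the last is nonnegative. Keeping only its value at $t=1$, we find
\begin{equation}\label{eq:positive}
\ell^\top\sum_{t\geqslant0}\omega_tF_t\geqslant\tfrac12|\ell|^2\big(q^2+\tfrac34(1-q)^2\big)\geqslant\tfrac3{14}|\ell|^2.
\end{equation}
In the sum in Lemma \ref{lem:epoch}(b), replace $y_0$ by $r_0\nu$ and keep the $Q_t$. This changes the sum by $O(r_0|y_0-r_0\nu|)$. Since $|\w|\geqslant6|w|$, part (a) follows from \eqref{eq:positive}.

In case (b), Lemma \ref{lem:complex} shows that $w$ is a bounded pointwise limit of holomorphic functions of $(x_0,y_0)$, so it is holomorphic. By (a) it is not identically zero, and hence its real zeros form a null set. The last statement follows from Theorem \ref{thm:law}, because the condition on $\II$ persists near $\theta^*$.
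\end{proof}

\subsection{Upper bounds with restarts}
By Lemma \ref{lem:epoch}(a), an epoch of any length multiplies $|y|$ by at most $\rho$ and moves $x$ by $O(|y|^2)$. Hence, if $|x_0|$ and $|y_0|$ are small, every schedule satisfies
\begin{equation}\label{eq:stay}
|x_t-x_0|\leqslant C|y_0|^2,\qquad |y_t|\leqslant|y_{t_j}|\leqslant\rho^j|y_0|\qquad(t\geqslant t_j).
\end{equation}
In particular the lemma applies to every epoch. The same is true for complex data in the setting of Lemma \ref{lem:complex}.

\begin{theorem}[sufficient restarts]\label{thm:upper}
Let $\theta^{(0)}$ be sufficiently close to $\theta^*$, and use any admissible reflections.
\begin{enumerate}
\item[(a)] If $N$ steps are divided into $n$ epochs, each of length at least $N/(2n)$, then $r_N\leqslant C_nN^{-2(4^n-1)}$.
\item[(b)] An infinite schedule with $T_{j+1}\leqslant4T_j$ for all $j$ converges linearly. In particular, $T_j=4^{j-1}$ converges linearly and has at most $\log_4N+1$ restarts in the first $N$ steps.
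\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:epoch}(a), an epoch of length $T$ takes the distance $r$ to
\begin{equation}\label{eq:epoch}
r'\leqslant\min\big\{\rho r,\ C(\rho^Tr+T^{-6}r^4)\big\}.
\end{equation}
In (a), induction gives $r_{t_j}\leqslant C_nN^{-p_j}$ with $p_0=0$ and $p_j=4p_{j-1}+6$. Thus $p_n=2(4^n-1)$.

For (b), choose $T_*\geqslant2$ so that $C\rho^T\leqslant\rho^{T/2}/2$ and $CT^{-6}\leqslant1/2$ for all $T\geqslant T_*$. Put $c_0=T_*^{-1}\log(1/\rho)$. Using the first bound in \eqref{eq:epoch} for $T<T_*$ and the second otherwise, we get
\[
r'\leqslant\max\{e^{-c_0T}r,\ r^4\}\qquad\text{for all }T\geqslant1.
\]
Let $\bar t_j=t_j+T_1/3$. The hypothesis gives $t_{j+1}\leqslant T_1+4t_j$, that is, $\bar t_{j+1}\leqslant4\bar t_j$. Choose $c\in(0,c_0]$ with $r_0\leqslant e^{-c\bar t_0}$. By induction $r_{t_j}\leqslant e^{-c\bar t_j}$ for all $j$. For $t_j\leqslant t\leqslant t_{j+1}$, \eqref{eq:stay} now gives $r_t\leqslant e^{-ct/4}$. Finally, $T_j=4^{j-1}$ has $t_j\geqslant4^{j-1}$, which gives the count of restarts.
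\end{proof}

\subsection{Lower bounds with restarts}
A pointwise lower bound cannot be expected for every schedule, since an iterate may land exactly on $\M$ at a restart. We instead bound the measure of the set of initial points that do well. The first tool is a form of the classical sublevel set estimate; see \cite{CCW}.

\begin{lemma}[preimages under a quartic fold]\label{lem:fold}
If $\Psi:[-3,3]^2\to\R^2$ is sufficiently close in $C^4$ to $(x,y)\mapsto(x,y^4)$, then $\vol([-1,1]^2\cap\Psi^{-1}(A))\leqslant80\,\vol(A)^{1/4}$ for every Borel set $A$.
\end{lemma}

\begin{theorem}[optimal exponents]\label{thm:exact}
Let $E(\theta)=E_1(\theta')+E_2(\theta'')$ with $\theta'\in\R^2$ and $\theta''\in\R^{d-2}$, where $d=2$ is allowed. Assume the following.
\begin{enumerate}
\item[(i)] $E_1$ is analytic and has a nondegenerate critical curve with nonzero curvature at $0$.
\item[(ii)] The nonzero eigenvalue $\lambda$ of $\nabla^2E_1$ has nonzero derivative along this curve at $0$.
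\item[(iii)] $1-\beta|\lambda(0)|\notin Z$. This excludes countably many step sizes.
\item[(iv)] The projection rule is used, and $W$ either contains the tangent line of the curve or is orthogonal to it.
\end{enumerate}
Then there are a neighborhood $\cB$ of $\theta^*$ and a constant $C$ such that, for all $n$, all schedules and all $\kappa>0$,
\begin{equation}\label{eq:measure}
\vol\Big\{\theta^{(0)}\in\cB:\ r_{t_n}\leqslant\kappa^{4^n}\prod_{j=1}^nT_j^{-6\cdot4^{n-j}}\Big\}\leqslant C\kappa.
\end{equation}
Consequently, for each $n$ there are $c_n,C_n>0$ such that, for all $N\geqslant n$,
\begin{equation}\label{eq:minimax}
c_nN^{-2(4^n-1)}\leqslant\min_{T_1+\dots+T_n=N}\ \sup_{\theta^{(0)}\in\cB}r_N\leqslant C_nN^{-2(4^n-1)}.
\end{equation}
\end{theorem}

\begin{proof}
By (iv) the reflections are block diagonal, so $\theta'$ evolves on its own under \eqref{eq:alg} for $E_1$. Its distance to the critical curve is at most $r_t$. It therefore suffices to prove \eqref{eq:measure} for $d=2$, and we may use the scalar coordinates $(x,y)$. Let $\Psi_T(x_0,y_0)=(x_T,y_T)$ be the map of one epoch. We claim that there is a square $\cB_1$ centered at $0$ such that
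\begin{equation}\label{eq:preimage}
\vol\big(\cB_1\cap\Psi_T^{-1}(A)\big)\leqslant C\big(T^6\vol(A)\big)^{1/4}\qquad\text{for all $T\geqslant1$ and all Borel sets $A$.}
\end{equation}

\emph{Long epochs.} By Lemmas \ref{lem:epoch}(b) and \ref{lem:complex}, $w=w_0y_0^2+O(\sigma|y_0|^2)$ for complex data. Here $w_0\neq0$ by (ii) and \eqref{eq:positive}. With $q=1-\beta|\lambda(0)|$, it follows that
\[
y_\star=c_*y_0^4+O(\sigma|y_0|^4),\qquad c_*=-\frac q{1-q}\,h_0(w_0,w_0),
\]
and $c_*\neq0$ by (i). For small $\delta_1>0$, consider the rescaled map
\[
(x,y)\mapsto\Big(\frac{x_T(\delta_1x,\delta_1y)}{\delta_1},\ \frac{\omega_T^2\,y_T(\delta_1x,\delta_1y)}{c_*\delta_1^4}\Big).
\]
By Lemma \ref{lem:epoch}(a) and (c), on the complex polydisc $|x|,|y|\leqslant4$ it differs from $(x,y^4)$ by
\[
O\big(\delta_1+T^{-1}+\delta_1^{-3}\omega_T^2\rho^T\big).
\]
Cauchy's estimates give the same bound in $C^4([-3,3]^2)$. Fix $\delta_1$ small and then $T_*$ large. For $T\geqslant T_*$, Lemma \ref{lem:fold} applies and gives \eqref{eq:preimage} on $[-\delta_1,\delta_1]^2$.

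\emph{Short epochs.} Lemma \ref{lem:epoch}(a) and (b) give $D\Psi_T(0)=\operatorname{diag}(1,\varphi_T(q))$, which is invertible by (iii). On a smaller square $\cB_1$, of side at most $1/2$, the finitely many maps $\Psi_T$ with $T<T_*$ are therefore bi-Lipschitz. For them the left side of \eqref{eq:preimage} is at most $C\min\{\vol(A),1\}$. This proves the claim.

\emph{Composition.} Given $\epsilon>0$, put $A_n=\{(x,y)\in\cB_1:|y|\leqslant\epsilon\}$ and $A_{j-1}=\cB_1\cap\Psi_{T_j}^{-1}(A_j)$ for $j=n,\dots,1$. Then $\vol(A_n)\leqslant\epsilon$. We may assume $C\geqslant1$ in \eqref{eq:preimage}, and iterating it gives
\[
\vol(A_0)\leqslant C^{4/3}\,\epsilon^{4^{-n}}\prod_{j=1}^nT_j^{6\cdot4^{-j}}.
\]
By \eqref{eq:stay}, all runs from a small neighborhood $\cB$ stay in $\cB_1$. Every point of $\cB$ with $r_{t_n}\leqslant\epsilon$ therefore lies in $A_0$, and \eqref{eq:measure} follows.

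For the lower bound in \eqref{eq:minimax}, take $\kappa$ with $C\kappa<\vol(\cB)$, and use $T_j\leqslant N$ and $\sum_j6\cdot4^{n-j}=2(4^n-1)$. The upper bound is Theorem \ref{thm:upper}(a).
\end{proof}

We now remove separability and the condition on the step size, and we let the schedule depend on the initial point. The idea is to spread a lower bound from one member of an analytic family to almost all members. Arguments of this kind are used for small divisor problems in \cite{PM}. The tool is an estimate of Cartan type; see \cite[Lecture 11]{Levin}.

\begin{lemma}[small values of holomorphic maps]\label{lem:cartan}
Let $\mathcal K\subset\R^p$ be compact and convex, and let $\Omega\subset\mathbb C^p$ be an open set containing it. There are $c,C>0$ with the following property. If $f$ is a vector-valued holomorphic map on $\Omega$ with $|f|\leqslant1$ and $\max_{\mathcal K}|f|\geqslant e^{-K}$, where $K>0$, then
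\[
\vol\{z\in\mathcal K:|f(z)|<e^{-\ell K}\}\leqslant Ce^{-c\ell}\qquad\text{for all }\ell>0.
\]
\end{lemma}

Fix the subspace $W$ of the projection rule. Choose a unit vector $e\in\cT$ that lies in $W$ or is orthogonal to it, and a unit eigenvector $\nu\in\cN$ of $H$. For $\tau\in\R$, put
\begin{equation}\label{eq:family}
E^\tau=E\circ\Phi_\tau,\qquad \Phi_\tau(\theta)=\theta+\tau\,(e^\top\theta)\big((e+\nu)^\top\theta\big)\,\nu.
\end{equation}
Near $0$, the energy $E^\tau$ has the nondegenerate critical manifold $\Phi_\tau^{-1}(\M)$, and its Hessian at $0$ is again $H$. Thus it satisfies Assumption \ref{ass} with the same $s$, $m$, $\mu$ and $L$.

\begin{theorem}[necessary restarts]\label{thm:generic}
Let $E$ be any real analytic energy satisfying Assumption \ref{ass}, and use the projection rule. For almost every $\tau\in\R$, the following holds for the energy $E^\tau$ and almost every $\theta^{(0)}$ in a neighborhood of $\theta^*$. There is $C_0=C_0(\tau,\theta^{(0)})$ such that, for all $n$ and $N$ and every division of $N$ steps into $n$ epochs,
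\begin{equation}\label{eq:generic}
r_N\geqslant\exp\big(-C_0\,n\,4^n\log^2(2N)\big).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] Every linearly convergent run from $\theta^{(0)}$, however its restarts are chosen, has at least $\log_4N-3\log_4\log N-O(1)$ restarts in its first $N$ steps.
\item[(b)] For $T,\alpha\geqslant1$, the schedule $T_j=\lceil T\alpha^{j-1}\rceil$ converges linearly from $\theta^{(0)}$ if and only if $\alpha\leqslant4$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an analytic family.} Let $\mathcal I=[-A,A]$ with $A\in\mathbb N$, and put
\[
E_\varepsilon(\theta)=\varepsilon^{-2}E\big(\varepsilon\Phi_1(\theta)\big)\quad(\varepsilon\neq0),\qquad E_0(\theta)=\tfrac12\Phi_1(\theta)^\top H\Phi_1(\theta).
\]
Since $E$ and $\nabla E$ vanish at $0$, this family satisfies the hypotheses of Lemma \ref{lem:complex}. For $\varepsilon\neq0$ we have $E_\varepsilon(\theta)=\varepsilon^{-2}E^{1/\varepsilon}(\varepsilon\theta)$. Hence $\theta\mapsto\varepsilon\theta$ carries the runs for $E_\varepsilon$ to the runs for $E^{1/\varepsilon}$.

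For a finite schedule $\mathbf T=(T_1,\dots,T_n)$ with sum $N$, let $f_{\mathbf T}(\varepsilon,x_0,y_0)=y_N$ be the final normal coordinate for $E_\varepsilon$. By Lemma \ref{lem:complex} and \eqref{eq:stay}, there are $\delta_2>0$ and a complex neighborhood $\Omega$ of the real set
\[
\mathcal K=\mathcal I\times\{|x_0|\leqslant\delta_2,\ |y_0|\leqslant\delta_2\}
\]
on which every $f_{\mathbf T}$ is holomorphic and bounded by $1$. Neither $\mathcal K$ nor $\Omega$ depends on $\mathbf T$.

\emph{Step 2: the member $\varepsilon=0$.} Let $H\nu=\lambda\nu$, and write $\theta=ae+b\nu+\theta''$ with $\theta''\perp e,\nu$. Then
\[
E_0(\theta)=\tfrac\lambda2\,(b+a^2+ab)^2+\tfrac12\,\theta''^\top H\theta''
\]
is separable. Its planar part has the critical curve $b=-a^2/(1+a)$, with curvature $2$ at the origin. Along this curve the nonzero Hessian eigenvalue is
\[
\lambda\big((2a+b)^2+(1+a)^2\big)=\lambda\big(1+2a+O(a^2)\big).
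\]
So (i) and (ii) of Theorem \ref{thm:exact} hold at all points of the curve near the origin, and (iii) holds at all but countably many of them.

By the choice of $e$, the planar part evolves on its own, and it either always or never reflects the eigenvector with eigenvalue near zero. This is the projection rule at any of these base points. Apply Theorem \ref{thm:exact} to the planar part, at a base point that satisfies (i)--(iii) and has $|x_0|<\delta_2$, and take $\theta''=0$. For a sufficiently small fixed $\kappa$, \eqref{eq:measure} gives
\[
\max_{\mathcal K}|f_{\mathbf T}|\geqslant\kappa^{4^n}N^{-2(4^n-1)}\geqslant e^{-K_{\mathbf T}},\qquad K_{\mathbf T}=C4^n\log(2N),
\]
for every $\mathbf T$.

\emph{Step 3: all schedules at once.} Let $c$ be the constant of Lemma \ref{lem:cartan}, and put
\[
\ell_{\mathbf T}=\frac2c\sum_{j=1}^n\log(2T_j)\leqslant\frac{2n}c\log(2N).
\]
That lemma yields
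\[
\sum_{\mathbf T}\vol\big\{z\in\mathcal K:|f_{\mathbf T}(z)|<e^{-\ell_{\mathbf T}K_{\mathbf T}}\big\}
\leqslant C\sum_{n\geqslant1}\Big(\sum_{T\geqslant1}\frac1{4T^2}\Big)^n=C\sum_{n\geqslant1}\Big(\frac{\pi^2}{24}\Big)^n<\infty.
\]
By the Borel--Cantelli lemma, almost every point of $\mathcal K$ lies in only finitely many of these sets. Each $f_{\mathbf T}$ is also nonzero almost everywhere. Hence \eqref{eq:generic} holds at almost every point of $\mathcal K$, with a constant depending on the point. Now apply Fubini's theorem, let $A$ run through $\mathbb N$, and put $\tau=1/\varepsilon$. The rescaling multiplies $r_N$ by $|\varepsilon|$, which only changes $C_0$.

\emph{Step 4: consequences.} Suppose that a run converges linearly and that its first $N$ steps fall into $n$ epochs. Then \eqref{eq:generic} gives $n4^n\geqslant c'N/\log^2N$ for large $N$, with $c'>0$ depending on the run. Either $n\geqslant\log_4N$, or $4^n\geqslant c'N/\log^3N$. This proves (a).

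If $\alpha\leqslant4$, then $T_{j+1}\leqslant4T_j$, and Theorem \ref{thm:upper}(b) applies. If $\alpha>4$, then $t_n$ has order $\alpha^n$, and \eqref{eq:generic} gives $\log(1/r_{t_n})=O(n^34^n)=o(t_n)$. This proves (b).
\end{proof}

\begin{remark}
The exceptional set of parameters cannot be removed. If $\M$ is affine, the member $\tau=0$ converges linearly without restarts by Theorem \ref{thm:law}. Since all the energies \eqref{eq:family} share the Hessian $H$, no condition on this Hessian can rule out the need for restarts.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples exist for every $s\geqslant0$ and $m\geqslant1$.

\subsection{A diagonal linear network}
Consider the loss function and the critical manifold
\[
E(a,b)=\frac12\sum_{i=1}^{m+s}(a_ib_i-1)^2,\qquad
\M=\{a_ib_i=1,\ a_i>0\text{ for }i\leqslant m;\ \ a_i=b_i=0\text{ for }i>m\}.
\]
On $\M$, the $i$th block of the Hessian has eigenvalues $0$ and $a_i^2+a_i^{-2}$ if $i\leqslant m$, and $\pm1$ if $i>m$. So $\M$ is nondegenerate, of index $s$ and dimension $m$. It is a product of hyperbolas, and thus $\II(u,u)\neq0$ for $u\neq0$.

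Take $\theta^*\in\M$ with $a_1\neq1$, so that $a_1^2+a_1^{-2}$ has nonzero derivative along the first hyperbola. Use the projection rule, with $W$ spanned by tangent lines of $k-s$ of the hyperbolas. By Theorem \ref{thm:drift}, for every $\beta<1/L$ the method without restarts has $r_t$ of exact order $t^{-6}$ from almost every nearby point. By Theorem \ref{thm:exact}, for all but countably many $\beta<1/L$, the optimal worst-case orders with one and two restarts are $N^{-30}$ and $N^{-126}$.

For $m=1$ and $s\geqslant1$, \eqref{eq:align} shows that, from almost every nearby point and without restarts, the gradient lines up with the normal of the hyperbola. This is the eigenvector for the eigenvalue of \emph{greatest} modulus, whereas the alignment theorem of \cite{source} for the Euler scheme selects the nonzero eigenvalue of least modulus.

\subsection{Slow convergence for every nearby point and every index}
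For $(p,z)\in\R^{m+1}\times\R^s$, let
\[
E(p,z)=(2+p_1)\,G(p,z),\qquad G(p,z)=\tfrac18(|p|^2-1)^2-\tfrac12|z|^2.
\]
The sphere $\M=\{|p|=1,\ z=0\}$ is a nondegenerate critical manifold of index $s$. At $\theta^*=(e_{m+1},0)$ we have $H=2S$, so every unit vector $\nu\in\cN$ is an eigenvector of $|H|$.

On the affine space $\theta^*+\cN$, we have $\partial_{p_1}E=G$ and $\partial_{p_i}E=0$ for $2\leqslant i\leqslant m$. Therefore $\Lambda[y,\eta]=(y^\top S\eta)\,e_1$, and \eqref{eq:nu} holds for every $\nu$. Cover the unit sphere of $\cN$ by finitely many of the caps in Theorem \ref{thm:drift}(a). For each $\beta<1/2$, it follows that $t^6r_t$ has a positive limit without restarts for \emph{every} $\theta^{(0)}\notin\M$ near $\theta^*$. This holds for every $k\in[s,s+m]$ and all admissible reflections, including those given by the $k$ lowest eigenvectors.

\section{Concluding remarks}\label{sec:con}
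The linear convergence of HiSD on a Morse--Bott manifold does not extend to Nesterov's momentum unless the momentum is restarted. In the generic sense of Theorem \ref{thm:generic}, the number of restarts needed in $N$ steps is $(1+o(1))\log_4N$. This is consistent with the experiments of \cite{source}, where the manifold is affine and the restarts are periodic. In our setting, either feature alone gives linear convergence. The obstruction concerns high accuracy, since $\omega_t^{-2}$ is about $3\times10^{-11}$ at $t=100$. By contrast, when $\w\neq0$ the distance to the limit point decays only like $t^{-2}$.

Two cases remain open. For $s<k<s+m$, the span of the $k$ lowest eigenvectors need not depend analytically on $\theta$. This choice is covered by Theorems \ref{thm:law}, \ref{thm:drift}(a) and \ref{thm:upper}, but not by the restart lower bounds. We have also not treated inexact unstable eigenvectors, which may create a drift of first order and change the threshold $4$.

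\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $\mathbf y=(y,y^-)$, $\epsilon=|u|+Y$ and $c_\gamma=\gamma(1+\gamma)/2$. We use the fact that every smooth map $f$ satisfies
\begin{equation}\label{eq:split}
f(u,\mathbf y)=f(u,0)+f(0,\mathbf y)-f(0,0)+O(|u|Y).
\end{equation}

\emph{Extrapolation.} Write $\xi=\Theta(x',y')$. If $u=0$, then $\theta$ and $\theta^-$ lie in one affine normal space, and $(x',y')=(x,\eta)$. If $\mathbf y=0$, then
\[
\xi=(1+\gamma)\psi(x)-\gamma\psi(x-u)=\psi(x+\gamma u)-c_\gamma D^2\psi(x)[u,u]+O(|u|^3).
\]
The differential of the coordinate $y$ at $\psi(x)$ is $J(x)^\top$. Hence \eqref{eq:split} gives, in general,
\begin{equation}\label{eq:extrap}
x'=x+\gamma u+O(|u|\epsilon),\qquad y'=\eta-c_\gamma h_x(u,u)+O(|u|^3+|u|Y).
\end{equation}

\emph{The reflected gradient.} Let $z=\psi(x')$, $v=\xi-z$ and $b=\theta-z$. Then $v\in N_z\M$, $|v|=O(Y+|u|^2)$ and $|b|=O(\epsilon)$. Write $H_\theta=\nabla^2E(\theta)$, $P_\theta=\cP_{U(\theta)}$ and $D=D^2(\nabla E)(z)$. Let $S_\theta$ be $-1$ on the $s$ lowest eigenvectors of $H_\theta$, zero on $U(\theta)$, and $+1$ on the remaining eigenvectors. Because of the spectral gaps, $P_\theta$ and $S_\theta$ are smooth in $\theta$, and both commute with $H_\theta$. Admissibility implies
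\[
R=S_\theta+\tilde Q,\qquad \tilde Q=P_\theta\tilde QP_\theta,\qquad\|\tilde Q\|\leqslant1.
\]
Taylor expansion at $z$ gives $H_\theta=H_z+D[b,\cdot]+O(\epsilon^2)$ and
\[
g:=\nabla E(\xi)=H_\theta v+\tfrac12D[v,v]-D[b,v]+O(\epsilon^2|v|).
\]
Since $P_zH_z=0$ and $P_zv=0$, we have $P_\theta H_\theta v=(P_\theta H_\theta)(P_\theta v)=O(\epsilon^2|v|)$. Since $P_zS_\theta=O(\epsilon)$, we also have
\[
P_zS_\theta g=P_zH_\theta S_\theta v+O(\epsilon^2|v|)=P_zD[b,S_zv]+O(\epsilon^2|v|).
\]
Consequently,
\begin{align}
Rg&=|H_z|v+O(\epsilon|v|),\label{eq:Rg}\\
P_zRg&=P_zD[b,S_zv]+P_z\tilde QP_\theta\big(\tfrac12D[v,v]-D[b,v]\big)+O(\epsilon^2|v|).\label{eq:PRg}
\end{align}
Now $b=y+O(|x|Y+|u|)$ and $v=\eta+O(|x|Y+|u|\epsilon)$. The operators $P_z$, $P_\theta$, $S_z$ and $D$ differ from their values at $0$ by $O(|x|+\epsilon)$. With $Q=\cP_\cT\tilde Q|_\cT$, \eqref{eq:PRg} therefore becomes
\begin{equation}\label{eq:force}
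P_zRg=F_Q(y,\eta)+O\big(|u|\epsilon+(|x|+Y)Y^2\big).
\end{equation}
Under the projection rule $Q=I-2\cP_W+O(|x|+Y)$, and the last term is absorbed in the remainder of \eqref{eq:force}.

\emph{The new coordinates.} The point $z+v-\beta(I-P_z)Rg$ lies in $z+N_z\M$. By \eqref{eq:Rg}, its coordinates are $(x',B(x')y'+O(\epsilon|v|))$. To reach $\xi-\beta Rg$ we add $-\beta P_zRg=O(\epsilon|v|)$. Since $D\Theta^{-1}=I+O(|x|+\epsilon)$ along this segment, the first coordinate changes by $-\beta\cP_\cT P_zRg+O((|x|+\epsilon)\epsilon|v|)$ and the second by $O(\epsilon|v|)$.

Finally, $B(x')=B(x)+O(|u|)$ and $\epsilon|v|=O(Y^2+|u|Y+|u|^3)$. Combining these facts with \eqref{eq:extrap} and \eqref{eq:force} proves \eqref{eq:y} and \eqref{eq:u}. If $\M$ is affine, then $v=y'=\eta$, and the error in $y^+=B(x)\eta$ is $O(\epsilon Y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
We may assume $r>0$.

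\emph{A contracting norm.} With $K=B(0)(I-B(0))^{-1}$, put
\[
\|(z,z^-)\|_*^2=|z|^2+|K^{1/2}(z-z^-)|^2.
\]
For $q\in(0,1)$ and real or complex scalars with $z^+=q(z+\gamma(z-z^-))$, expanding the squares gives
\[
|z^+|^2+\frac q{1-q}|z^+-z|^2=q\Big(|z|^2+\gamma^2\frac q{1-q}|z-z^-|^2\Big).
\]
Thus $(z,z^-)\mapsto(B(0)(z+\gamma(z-z^-)),z)$ has norm at most $\sqrt{1-\beta\mu}$ for every $\gamma\in[0,1]$.

Fix $\rho_1\in(\sqrt{1-\beta\mu},\rho)$. If all $B_t$ are close enough to $B(0)$, then every solution of $z_{t+1}=B_t(z_t+\gamma_t(z_t-z_{t-1}))+f_t$ satisfies
\begin{equation}\label{eq:duhamel}
\|(z_t,z_{t-1})\|_*\leqslant\rho_1^t\|(z_0,z_{-1})\|_*+C\sum_{j<t}\rho_1^{t-1-j}|f_j|.
\end{equation}
The sum is $O(\rho^t)$ if $|f_j|\leqslant\rho^j$, and it is $O((t+1)^{-p})$ if $|f_j|\leqslant(j+1)^{-p}$.

\emph{Parts (a) and (d).} Put $Y_t=|y_t|+|y_{t-1}|$, $Z_t=\|(y_t,y_{t-1})\|_*$ and $e_t=|u_t|^2+Y_t^2$. Then $Z_0=r$, $|y_t|\leqslant Z_t$, and $Y_t$ is comparable to $Z_t$. By \eqref{eq:y}, the sequence $y_t$ satisfies \eqref{eq:duhamel} with $f_j=O(e_j)$. By \eqref{eq:u},
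\begin{equation}\label{eq:sum}
\omega_tu_{t+1}=\sum_{j\leqslant t}\omega_j(u_{j+1}-\gamma_ju_j),\qquad u_{j+1}-\gamma_ju_j=O(e_j).
\end{equation}
We prove by induction that
\[
|u_j|\leqslant r^{3/2}\omega_j^{-1},\qquad Z_j\leqslant2r\rho^j+r^2\omega_j^{-2}.
\]
This is true for $j=0$. Suppose that it holds for $j\leqslant t$. For small $\delta$ we then have $|x_j|\leqslant2\delta$, Lemma \ref{lem:step} applies, and $e_j\leqslant C(r^2\rho^j+r^3\omega_j^{-2})$. Hence \eqref{eq:sum} and \eqref{eq:duhamel} give
\[
|u_{t+1}|\leqslant Cr^2\omega_{t+1}^{-1},\qquad Z_{t+1}\leqslant r\rho_1^{t+1}+C\big(r^2\rho^{t+1}+r^3\omega_{t+1}^{-2}\big).
\]
For small $\delta$ this closes the induction, and it proves the bounds on $u_t$ and $x_t$.

The improved bound on $u_t$ gives $e_j\leqslant C(r^2\rho^j+r^4\omega_j^{-2})$. A second use of \eqref{eq:duhamel} gives
\[
Z_t\leqslant r\rho_1^t+C(r^2\rho^t+r^4\omega_t^{-2}),
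\]
which implies both bounds on $y_t$. In the affine case, Lemma \ref{lem:step} gives $Z_{t+1}\leqslant(\rho_1+Cr)Z_t\leqslant\rho Z_t$, which is (d).

\emph{Part (b).} The summands in \eqref{eq:sum} are $O(r^2(j+1)^{-3})$. So the limits exist, $w=O(r^2)$, and
\begin{equation}\label{eq:tails}
\omega_tu_t=w+O\big(r^2/(t+1)\big),\qquad x_t=x_\infty+O\big(r^2/(t+1)^2\big).
\end{equation}
The bound on $\bar y_t$ is \eqref{eq:duhamel} without forcing. The difference $y_t-\bar y_t$ solves the recursion with $B_t=B(0)$, zero initial data and forcing $O(|x_t|Y_t+e_t)=O(\sigma r\omega_t^{-2})$. Hence it is $O(\sigma r\omega_t^{-2})$. Together with (a) and \eqref{eq:u}, this gives
\[
u_{t+1}-\gamma_tu_t=-\beta F_{Q_t}(\bar y_t,\bar\eta_t)+O(\sigma r^2\omega_t^{-2}).
\]
Inserting this in \eqref{eq:sum} proves the formula for $w$.

\emph{Part (c).} We have $y_\star=B(x_\infty)(y_\star-h_{x_\infty}(w,w))$ and $y_\star=O(r^4)$. Put $\tilde y_t=\omega_t^{-2}y_\star$ for $t\geqslant0$, and $\tilde y_{-1}=\tilde y_0$. Both $\gamma_t$ and $\omega_{t+1}/\omega_t$ are $1+O(1/(t+1))$. So \eqref{eq:tails} gives
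\[
\tilde y_{t+1}=B(x_t)\Big(\tilde y_t+\gamma_t(\tilde y_t-\tilde y_{t-1})-\tfrac{\gamma_t(1+\gamma_t)}2h_{x_t}(u_t,u_t)\Big)+O\Big(\frac{r^4\omega_t^{-2}}{t+1}\Big).
\]
By (a), the remainder in \eqref{eq:y} is $O(r^2\rho^t+r^6\omega_t^{-3})$. Subtracting the two recursions and applying \eqref{eq:duhamel} to $y_t-\tilde y_t$ proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complex}]
By the implicit function theorem, the equation $\cP_\cN\nabla E_\varepsilon=0$ defines a graph over a fixed ball in $\cT$, analytic in $(\varepsilon,x)$. Near $0$ this graph contains the critical manifold and has the same dimension, so the two agree there. By analyticity, $\nabla E_\varepsilon$ vanishes on the whole graph. The spectral projections, $J$, $B$, $h$ and the reflection of the projection rule are analytic as well. Thus $(u^+,y^+)$ in Lemma \ref{lem:step} is analytic in $(\varepsilon,\gamma,x,u,\mathbf y)$. It extends holomorphically to a neighborhood of the compact set $\mathcal I\times[0,1]\times\{0\}$.

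For real data, the remainders in \eqref{eq:y} and \eqref{eq:u} are $O(|u|^3)$ and $O(|u|^2)$ when $\mathbf y=0$. They are $O(Y^2)$ and $O((|x|+Y)Y^2)$ when $u=0$. These statements say that certain Taylor coefficients in $(x,u,\mathbf y)$ vanish. The coefficients are analytic in $(\varepsilon,\gamma)$, so the statements remain true for complex data. By \eqref{eq:split}, so do \eqref{eq:y} and \eqref{eq:u}.

The proof of Lemma \ref{lem:epoch}(a)--(c) uses only these two estimates, Lipschitz bounds on their coefficients, and the real symmetric matrix $B(0)$, which does not depend on $\varepsilon$. It therefore applies unchanged. In particular the complex iterates stay in the domain of the one-step map, and so they are holomorphic.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
Let $X$ be the first component of $\Psi$, and put $G(x,y)=(X(x,y),y)$. Then $G$ is injective and maps $[-1,1]^2$ into $[-2,2]\times[-1,1]$. On this rectangle $G^{-1}$ is defined, is $C^4$-close to the identity, and has Jacobian at most $2$. Hence $\Psi\circ G^{-1}(x,y)=(x,f(x,y))$ with $\partial_y^4f\geqslant1$.

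Fix $x$ and $\epsilon>0$. If the closed set $\{y:|\partial_yf|\leqslant\epsilon\}$ has length $l>0$, it contains four points at mutual distances at least $l/3$. The third divided difference of $\partial_yf$ at these points is at least $1/6$ and at most $4\epsilon(3/l)^3$. Thus $l\leqslant9\epsilon^{1/3}$.

By Rolle's theorem, $f(x,\cdot)$ has at most four intervals of monotonicity. Let $A_x$ be the section of $A$ over $x$. The set where $|\partial_yf|>\epsilon$ and $f\in A_x$ then has length at most $4\vol(A_x)/\epsilon$. Integrating over $x\in[-2,2]$ gives
\[
\vol\big([-1,1]^2\cap\Psi^{-1}(A)\big)\leqslant2\big(36\epsilon^{1/3}+4\vol(A)/\epsilon\big).
\]
Take $\epsilon=\vol(A)^{3/4}$, or let $\epsilon\to0$ if $A$ is a null set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cartan}]
Let $|f|$ attain its maximum over $\mathcal K$ at $z_0$. Composing with a linear functional of norm one, we may assume that $f$ is scalar. For each $z_1\in\mathcal K$, the function $g(\zeta)=f(z_0+\zeta(z_1-z_0))$ is holomorphic on a fixed domain $\{\operatorname{dist}(\zeta,[0,1])<\delta_0\}$. By polar coordinates about $z_0$, it suffices to bound the length of $\{\zeta\in[0,1]:|g(\zeta)|<e^{-\ell K}\}$.

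The Riemann map of this domain that fixes $0$ and has positive derivative there sends $[0,1]$ diffeomorphically onto some $[0,a]$ with $a<1$. So we may assume that $g$ is holomorphic on the unit disc, with $|g|\leqslant1$ and $|g(0)|\geqslant e^{-K}$, and work on $[0,a]$.

Fix $b\in(a,1)$. Let $\zeta_1,\dots,\zeta_l$ be the zeros of $g$ in $|\zeta|<b$, counted with multiplicity, and write
\[
g(\zeta)=g_1(\zeta)\prod_{i=1}^l\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}.
\]
Then $|g_1|\leqslant1$ and $e^{-K}\leqslant b^l|g_1(0)|$, so $l\leqslant CK$. Harnack's inequality for $-\log|g_1|$ on $|\zeta|<b$ gives $|g_1|\geqslant e^{-C_1K}$ on $[0,a]$.

We may assume $\ell>C_1$. At a point of $[0,a]$ where $|g|<e^{-\ell K}$, we must then have $l\geqslant1$. The inequality of arithmetic and geometric means gives
\[
\frac1l\sum_{i=1}^l\Big(\frac2{|\zeta-\zeta_i|}\Big)^{1/2}\geqslant\prod_{i=1}^l\Big(\frac2{|\zeta-\zeta_i|}\Big)^{1/(2l)}\geqslant e^{(\ell-C_1)K/(2l)}\geqslant e^{c(\ell-C_1)}.
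\]
The integral of the left side over $[0,1]$ is bounded by an absolute constant. Markov's inequality completes the proof.
\end{proof}

\end{document}
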